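\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}[1]{\mathsf{E}\bigl[#1\bigr]}
\newcommand{\KL}{\mathsf{KL}(p_\mu\|p)}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Edig}{E_{\mathrm{dig}}}
\newcommand{\Dadv}{D_{\mathrm{adv}}}

\begin{document}

\title{Superimposed Coded and Uncoded Transmission of a Continuous
Source Attains the Sphere-Packing Exponent in the High-SNR Limit
When Bandwidth Is Not Expanded}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study how reliably a memoryless source can be sent over the
additive white Gaussian noise channel with $b$ channel uses per source
symbol and a power constraint on each codeword. The source may have
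any density with finite differential entropy and finite moments. For
$b\le1$ we determine the limit of the optimal excess-distortion
exponent as the signal-to-noise ratio (SNR) tends to infinity and the
allowed squared error decreases in proportion to $\mathrm{SNR}^{-b}$.
The limit is the sphere-packing exponent, even below the critical
rate, and it is attained by superimposing an uncoded quantization
error on a coded signal. Below the critical rate it is out of reach of
all digital schemes, by which we mean schemes whose transmitter must
know the receiver's reconstruction. For $b\le1$ the superposition also
attains, at high SNR, Shannon's distortion limit for Gaussian noise
when the noise is instead chosen by a jammer of the same power who
knows the source sequence. Digital schemes then lose at least 3~dB.
Neither optimality result extends to any $b>1$.
\end{abstract}

\section{Introduction}

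A Gaussian source can be sent over a Gaussian channel of the same
bandwidth with the least possible mean squared error either by
separate source and channel coding or, as Goblick
showed~\cite{goblick65}, with no coding at all. Bross, Lapidoth and
Tinguely~\cite{blt06} joined these two methods by a family of schemes
that add a scaled source sequence to a scaled quantization of it. All
members of the family have the same asymptotic mean squared error. It
is therefore natural to ask whether, on a point-to-point link with a
known SNR, a superposition can achieve something that neither of its
ingredients can. We show that it can. For a general source density,
and with at most one channel use per source symbol, it solves the
high-SNR form of two problems whose channel-coding counterparts are
open.

The first problem is to find the best exponent with which the
probability of exceeding a given distortion can decay.
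Csisz\'ar~\cite{csiszar82} bounded this exponent from above using the
channel's sphere-packing exponent and from below using its
random-coding exponent. Zhong, Alajaji and Campbell~\cite{zac09}
extended the bounds to Gaussian and some other continuous systems. The
bounds meet when the dominant coding rate is at least the channel's
critical rate, and can be far apart otherwise. At low rates the
channel's own reliability function is unknown even in the high-SNR
limit~\cite{poltyrev94}. We prove that in this limit the
source-channel exponent equals the upper bound at all rates, and that
below the critical rate it exceeds the exponent of every digital
scheme. For a Gaussian source we also find the exact first-order
growth of the exponent with the SNR at a fixed distortion level.

The second problem is to find the least distortion when the noise is
bounded in power but otherwise arbitrary, and may depend on the
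transmitted sequence. Kochman, Mazumdar and Polyanskiy~\cite{kmp12}
introduced adversarial source-channel coding and studied it in Hamming
space. In Euclidean space the corresponding capacity
problem~\cite{blachman62} is that of packing spheres in high
dimension. We show that at high SNR the distortion can nevertheless be
found, and that it is asymptotically the same as for Gaussian noise.

The form of our encoder is not new. Besides~\cite{blt06}, schemes that
send a quantization error on top of a codeword appear
in~\cite{mittal02} and~\cite{skoglund06}, where the aim is a good mean
squared error when the SNR is uncertain. Protecting different classes
of source sequences unequally is Csisz\'ar's idea~\cite{csiszar82}.
Kochman and Wornell~\cite{kw12} observed that uncoded transmission
settles the exponent in some cases left open by the earlier bounds,
and Kostina and Verd\'u~\cite{kv13} studied its merits at finite
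blocklength. Uncoded transmission, however, reaches Shannon's limit
only when source and channel are matched~\cite{gastpar03}. Our
contribution is to show that a superposition removes the packing loss
of channel coding at high SNR without any matching of the source law
to the channel, and that it does so with fewer channel uses than
source symbols as well.

\section{Some Definitions}

Logarithms are natural, and $|A|$ is the Lebesgue measure of $A$. We
write $B_m(v)$ for the closed centered ball of radius $\sqrt{mv}$ in
$\Reals^m$. By Stirling's formula,
\begin{equation}\label{eq:ball}
 \frac{(2\pi e v)^{m/2}}{3\sqrt m}\le |B_m(v)|\le(2\pi e v)^{m/2}.
\end{equation}

The source emits $\vect S=(S_1,\ldots,S_k)$, whose components are IID
with density $p$. \emph{We assume throughout that $p$ has finite
differential entropy $h(p)$ and finite moments of all orders.} Its
entropy power is $Q=e^{2h(p)}/(2\pi e)$.

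For a fixed bandwidth ratio $b>0$ the channel is used
$n=\lfloor bk\rfloor$ times. Its output is $\vect Y=\vect x+\vect Z$,
where $\vect Z$ has IID standard Gaussian components and is
independent of $\vect S$. A \emph{scheme} is a pair of Borel mappings
$f\colon\Reals^k\to\Reals^n$ and $\phi\colon\Reals^n\to\Reals^k$ with
\begin{equation}\label{eq:power}
 \norm{f(\vect s)}^2\le nP\qquad\text{for every }\vect s.
\end{equation}
Thus $P$ is the SNR. As is usual for error exponents, and unlike
in~\cite{blt06}, the constraint applies to each codeword rather than
in expectation.

Given a distortion level $D$, the scheme \emph{fails} at
$(\vect s,\vect y)$ if
\begin{equation*}
 \norm{\vect s-\phi(\vect y)}^2>kD.
\end{equation*}
Let $\pi_k(D,P)$ be the infimum over all schemes of the probability of
failure at $(\vect S,f(\vect S)+\vect Z)$. The lower and upper
\emph{excess-distortion exponents} $E_-(D,P)$ and $E_+(D,P)$ are the
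lower and upper limits of $-k^{-1}\ln\pi_k(D,P)$ as $k\to\infty$.

A \emph{digital} scheme has a third Borel mapping
$\psi\colon\Reals^k\to\Reals^k$, the reconstruction intended by the
transmitter, and it also fails whenever
$\phi(\vect y)\ne\psi(\vect s)$. This is the common-reconstruction
requirement of~\cite{steinberg09}. It covers every scheme that
quantizes the source and counts an error in the quantizer's index as a
failure, whatever channel code and unequal error protection it uses.
We write $\Edig(D,P)$ for the upper exponent of digital schemes.

We next describe the sphere-packing exponent. Let
$\Lambda(t)=\ln\int p^t$ for $0<t<1$. H\"older's inequality gives, for
$T\ge0$,
\begin{equation}\label{eq:holder}
 \int_{|s|>T}p^t\le
 \Bigl(\E{(1+|S_1|)^{2(1-t)/t}}\Bigr)^{t}
 \Bigl(\frac{2}{1+T}\Bigr)^{1-t},
\end{equation}
so $\Lambda$ is finite, and hence smooth and convex, on $(0,1)$. For
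$\mu>1$ define the tilted density
$p_\mu=p^{1/\mu}e^{-\Lambda(1/\mu)}$. Its relative entropy with
respect to $p$ is
\begin{equation}\label{eq:KL}
 \KL=(\mu-1)h(p_\mu)-\mu\Lambda(1/\mu).
\end{equation}
With $t=1/\mu$ we have $h(p_\mu)=\Lambda(t)-t\Lambda'(t)$. This is
continuous and nondecreasing in $\mu$, and by dominated convergence it
tends to $h(p)$ as $\mu\downarrow1$. For each $K>Q$ there is therefore
a unique $\mu>1$ with
\begin{equation}\label{eq:mu}
 \tfrac12\ln(2\pi eK)=h(p_\mu)+\tfrac b2\ln\mu,
\end{equation}
and $\mu$ increases to infinity with $K$. Put
\begin{equation*}
 F(\nu)=\frac{\nu-1-\ln\nu}{2},\qquad
 G(\nu)=\frac{\nu}{4}-\frac{\ln2}{2},
\end{equation*}
and
\begin{equation}\label{eq:Esp}
 \Esp(K)=\KL+bF(\mu).
\end{equation}

This is the high-SNR form of Csisz\'ar's upper bound. It is the
exponent of the event that the source behaves as if its law were
$p_\mu$ and the noise as if its variance were $\mu$. The corresponding
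coding rate is $\frac12\ln(P/\mu)$, and it lies below the critical
rate when $\mu>2$~\cite{poltyrev94}. Note that $G$ is the tangent to
the strictly convex function $F$ at $\nu=2$.

We can now state our main result.

\begin{theorem}\label{thm:main}
Fix $K>Q$, let $\mu$ be given by \eqref{eq:mu}, and let $D=KP^{-b}$.

(a) If $b\le1$, then
\begin{equation*}
 \lim_{P\to\infty}E_-(D,P)=\lim_{P\to\infty}E_+(D,P)=\Esp(K).
\end{equation*}

(b) If $\mu>2$, then for every $b>0$
\begin{equation*}
 \varlimsup_{P\to\infty}\Edig(D,P)\le\KL+bG(\mu)<\Esp(K).
\end{equation*}

(c) If $b>1$ and $\mu\ge2$, then
\begin{equation*}
 \varlimsup_{P\to\infty}E_+(D,P)\le\KL+bG(2^{1/b}\mu),
\end{equation*}
which is smaller than $\Esp(K)$ for all sufficiently large $K$.
\end{theorem}

For example, $\Esp(K)=bF\bigl((K/Q)^{1/b}\bigr)$ for a uniform source,
and $\Esp(K)=(1+b)F\bigl((K/Q)^{1/(1+b)}\bigr)$ for a Gaussian source.
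For the latter we can also let the SNR grow while the distortion level
stays fixed.

\begin{theorem}\label{thm:gauss}
Let the source be standard Gaussian, fix $D>0$, and put
\begin{equation*}
 E^*(P)=\frac{1+b}{2}\,\bigl(DP^b\bigr)^{1/(1+b)}.
\end{equation*}
If $b\le1$, then both $E_-(D,P)/E^*(P)$ and $E_+(D,P)/E^*(P)$ tend to
one as $P\to\infty$. For every $b>0$,
\begin{align*}
 \varlimsup_{P\to\infty}\Edig(D,P)/E^*(P)&\le2^{-b/(1+b)},\\
 \varlimsup_{P\to\infty}E_+(D,P)/E^*(P)&\le2^{(1-b)/(1+b)}.
\end{align*}
\end{theorem}

By comparison, the random-coding lower bound grows only
logarithmically in $P$.

Finally, we say that $D$ is \emph{achievable against arbitrary noise}
if there are schemes, and Borel sets of source sequences whose
probability tends to one as $k\to\infty$, such that no failure occurs
at $(\vect s,f(\vect s)+\vect z)$ for any $\vect s$ in the set and any
$\vect z$ with $\norm{\vect z}^2\le n$. Let $\Dadv(P)$ be the infimum
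of such $D$, and let $\Dadv^{\mathrm{dig}}(P)$ be the same infimum for
digital schemes.

\begin{theorem}\label{thm:adv}
If $b\le1$, then
\begin{equation*}
 \lim_{P\to\infty}P^b\Dadv(P)=Q.
\end{equation*}
For every $b>0$,
\begin{align*}
 \varliminf_{P\to\infty}P^b\Dadv^{\mathrm{dig}}(P)&\ge2^bQ,\\
 \varliminf_{P\to\infty}P^b\Dadv(P)&\ge2^{b-1}Q.
\end{align*}
\end{theorem}

Shannon's lower bound on the distortion under Gaussian noise is
$Q(1+P)^{-b}$. So for $b\le1$ the jammer asymptotically gains nothing
from knowing the source. In Theorems~\ref{thm:gauss}
and~\ref{thm:adv} the bound on digital schemes amounts to replacing
$P$ by $P/2$.

\section{The Proposed Scheme}

A channel code must surround each codeword by a noise ball, and balls
pack poorly in high dimension. We instead pack the Voronoi cells of a
lattice, which leave no gaps. The coded part of the signal selects a
cell, and the uncoded part selects a point inside it. If the cell's
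inradius is $L$ times the noise radius, then enlarging the cell by the
factor $1+1/L$ makes the coded part immune to the noise. This costs
$\ln(1+1/L)$ nats per channel use, whatever the dimension. Within a
cell nothing needs to be packed, because a small noise causes only a
small error. At high SNR the cells can be much larger than the noise
and still much smaller than the power ball. In the family
of~\cite{blt06} this corresponds to a quantizer rate that is far from
both zero and capacity.

The following statement makes this precise. It involves no
probabilities.

\begin{proposition}\label{prop:scheme}
Fix $0<b\le1$, $0<\epsilon<1$ and an integer $J\ge1$. There are
constants $\Gamma$ and $k_0$ such that the following holds for all
$k\ge k_0$ and all $D,P>0$. Let $A_1,\ldots,A_J\subset\Reals^k$ be
disjoint bounded Borel sets, and let
$\nu_1,\ldots,\nu_J\in(0,P/\Gamma]$ satisfy
\begin{equation}\label{eq:volume}
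 |A_j+B_k(\Gamma D)|\le
 (2\pi eD)^{k/2}\,(P/\nu_j)^{n/2}\,e^{-\epsilon k}.
\end{equation}
Then there is a scheme for which
\begin{equation}\label{eq:guarantee}
 \norm{\vect s-\phi(f(\vect s)+\vect z)}^2
 \le(k-n)D+\frac{D\norm{\vect z}^2}{\nu_j}\le kD
\end{equation}
whenever $\vect s\in A_j$ and $\norm{\vect z}^2<n\nu_j$.
\end{proposition}

\begin{IEEEproof}
We use two theorems of Rogers. In every dimension there is a lattice
whose covering radius is at most three times its packing
radius~\cite{rogers50}. In every dimension $m$ there is a lattice
covering by equal balls whose density is at most $c_0m^2$, where
$c_0\ge1$ is an absolute constant~\cite{rogers59}. We also use the
fact that a uniformly random translate of a lattice has, on average,
$|A|$ divided by the lattice's covolume points in a set $A$.

Put $L=4/\epsilon$ and $\eta=\epsilon/(24J)$, and fix
$\Gamma>9(L+1)^2/\eta^2$. Write $\vect s=(\vect s',\vect s'')$ with
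$\vect s'\in\Reals^n$ and $\vect s''\in\Reals^{k-n}$. If $n=k$, the
second component is absent and $|B_0(D)|$ is read as one.

\emph{The quantizer.} Choose a lattice $\mathcal L_1\subset\Reals^n$
whose closed Voronoi cell $V$ satisfies
\begin{equation}\label{eq:round}
 B_n(L^2D)\subset V\subset B_n(9L^2D).
\end{equation}
Choose a lattice $\mathcal L_2\subset\Reals^{k-n}$ of covolume at
least $|B_{k-n}(D)|/(c_0k^2)$ such that
$\mathcal L_2+B_{k-n}(D)=\Reals^{k-n}$. The set
$W=V\times B_{k-n}(D)$ is symmetric and lies in $B_k(\Gamma D)$, and
its translates by $\mathcal L_1\times\mathcal L_2$ cover $\Reals^k$.

For each $j$, some translate of $\mathcal L_1\times\mathcal L_2$ has
at most
\begin{equation*}
 \frac{c_0k^2\,|A_j+W|}{|V|\,|B_{k-n}(D)|}
\end{equation*}
points in $A_j+W$. Let $\mathcal C_j$ be the set of these points.
Every $\vect s\in A_j$ has some $\vect u\in\mathcal C_j$ with
$\vect s-\vect u\in W$. By \eqref{eq:ball} and \eqref{eq:volume},
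\begin{equation}\label{eq:count1}
 \#\mathcal C_j\le 9c_0k^3e^{-\epsilon k}\,
 \frac{|B_n(D)|}{|V|}\,(P/\nu_j)^{n/2}.
\end{equation}

\emph{The channel codebook.} Put
\begin{equation*}
 \alpha_j=\sqrt{\nu_j/D},\qquad V_j=(1+1/L)\,\alpha_jV.
\end{equation*}
We reserve for class $j$ the shell
\begin{equation*}
 1-3j\eta<\norm{\vect x}/\sqrt{nP}<1-(3j-3)\eta.
\end{equation*}
These shells are disjoint and lie in $B_n(P)$. Consider the middle
third of shell $j$, where $\norm{\vect x}/\sqrt{nP}$ is between
$1-(3j-1)\eta$ and $1-(3j-2)\eta$. For large $k$ its volume is at
least
\begin{equation*}
 \bigl(1-(1-\eta)^n\bigr)\Bigl(1-\frac\epsilon8\Bigr)^n|B_n(P)|
 \ge\tfrac12e^{-\epsilon n/4}|B_n(P)|.
\end{equation*}
Since $1+1/L\le e^{\epsilon/4}$, some translate of the lattice
$(1+1/L)\alpha_j\mathcal L_1$ has at least
\begin{equation}\label{eq:count2}
 \tfrac12e^{-\epsilon n/2}\,\frac{|B_n(D)|}{|V|}\,(P/\nu_j)^{n/2}
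\end{equation}
points in this middle third. For large $k$, \eqref{eq:count2} exceeds
the bound \eqref{eq:count1}. We can thus assign distinct points
$\vect c_j(\vect u)$ of this kind to the elements $\vect u$ of
$\mathcal C_j$.

By \eqref{eq:round} the circumradius of $V_j$ is at most
$3(L+1)\sqrt{n\nu_j}<\eta\sqrt{nP}$. Each cell
$\vect c_j(\vect u)+V_j$ therefore lies in shell $j$. Cells of the
same class are distinct Voronoi cells of one translated lattice.
Hence the cells of all pairs $(j,\vect u)$ have disjoint interiors.

\emph{The encoder.} Given $\vect s\in A_j$, take the first
$\vect u\in\mathcal C_j$ with $\vect s-\vect u\in W$ and send
\begin{equation}\label{eq:encoder}
 f(\vect s)=\alpha_j(\vect s'-\vect u')+\vect c_j(\vect u).
\end{equation}
This point lies in the cell of $(j,\vect u)$, so \eqref{eq:power}
holds. If $\vect s$ is in none of the sets $A_j$, send $\vect0$.

\emph{The decoder.} Suppose that $\vect s\in A_j$ and
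$\norm{\vect z}^2<n\nu_j$. By \eqref{eq:round}, $\vect z$ is interior
to $(\alpha_j/L)V$. Since $V$ is convex,
$\vect y=f(\vect s)+\vect z$ is interior to
$\vect c_j(\vect u)+V_j$. The decoder first reads off $(j,\vect u)$
from the cell whose interior contains $\vect y$, and then forms
\begin{equation*}
 \phi(\vect y)=\Bigl(\vect u'
 +\frac{\vect y-\vect c_j(\vect u)}{\alpha_j},\ \vect u''\Bigr).
\end{equation*}
(If there is no such cell, it outputs $\vect0$.) The squared error is
$\norm{\vect z}^2/\alpha_j^2+\norm{\vect s''-\vect u''}^2$, which
gives \eqref{eq:guarantee}.
\end{IEEEproof}

If $n=k$, $J=1$, and $\vect c_1(\vect u)$ is a fixed multiple of
$\vect u$, then \eqref{eq:encoder} has the form
$\alpha\vect s+\beta\vect u$ used in~\cite{blt06}. The freedom to
relabel the cells is what lets a source set of any shape fill the
power ball.

To apply the proposition to a density that need not be smooth, we
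first average it. For $0<q\le1$ let $\bar p$ be the density obtained
by averaging $p$ over each interval $[iq,(i+1)q)$, $i\in\mathbb Z$. By
a \emph{cube} we mean a product of $k$ such intervals.

\begin{lemma}\label{lem:cubes}
(a) For $0<t<1$ we have $\int\bar p^{\,t}\to\int p^t$ as $q\to0$.

(b) For all $q,\epsilon>0$ there is a $v>0$ such that
$|A+B_k(v)|\le e^{\epsilon k}|A|$ for every $k$ and every finite union
$A$ of cubes.
\end{lemma}

\begin{IEEEproof}
(a) Each moment of $\bar p$ is bounded uniformly in $q$. By
\eqref{eq:holder}, the contribution of $|s|>T$ to either integral is
thus uniformly small for large $T$. On $[-T,T]$,
\begin{equation*}
 \int|\bar p^{\,t}-p^t|\le\int|\bar p-p|^t
 \le(2T)^{1-t}\Bigl(\int|\bar p-p|\Bigr)^t,
\end{equation*}
and $\bar p\to p$ in $L^1$.

(b) It suffices to treat one cube $C$. For every $\tau>0$,
\begin{align*}
 |C+B_k(v)|&\le\int
 e^{\tau(kv-\operatorname{dist}(\vect s,C)^2)}\,d\vect s\\
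 &=e^{\tau kv}\bigl(q+\sqrt{\pi/\tau}\bigr)^k.
\end{align*}
Take $\tau$ large and then $v$ small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the direct part of Theorem~\ref{thm:main}]
Let $b\le1$. Write $\Lambda=\Lambda(1/\mu)$ and $\theta=1-1/\mu$. Fix
$0<\epsilon<1$, and choose $q$ with
$\ln\int\bar p^{\,1/\mu}\le\Lambda+\epsilon$. The function
\begin{equation*}
 \ell(\vect s)=-\frac1k\sum_{i=1}^k\ln\bar p(s_i)
\end{equation*}
is constant on cubes, is at least $\ln q$, and satisfies
\begin{equation}\label{eq:mgf}
 \E{e^{\theta k\ell(\vect S)}}
 =\int e^{-k\ell(\vect s)/\mu}\,d\vect s
 \le e^{k(\Lambda+\epsilon)}.
\end{equation}
For $j=1,\ldots,J$ let
\begin{equation*}
 A_j=\{\vect s:(j-1)\epsilon\le\ell(\vect s)-\ln q<j\epsilon\}.
\end{equation*}
By \eqref{eq:mgf} and Markov's inequality we can choose $J$,
independently of $k$ and $P$, so that $\vect S$ lies outside all these
classes with probability at most $e^{-k\Esp(K)}$. Restricting the
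integral in \eqref{eq:mgf} to $A_j$ gives
\begin{equation}\label{eq:classvol}
 \ln|A_j|\le k\bigl(\ell(\vect s)/\mu+\Lambda+2\epsilon\bigr),
 \qquad\vect s\in A_j.
\end{equation}
In particular, each class is a finite union of cubes.

We ignore empty classes and define $\nu_j$ by
\begin{equation}\label{eq:nu}
 |A_j|\,\nu_j^{n/2}=(2\pi eK)^{k/2}e^{-3\epsilon k}.
\end{equation}
Since $|A_j|\ge q^k$, for large $k$ the numbers $\nu_j$ are bounded by
a constant that does not depend on $k$ or $P$. Now fix $P\ge1$ so
large that $P/\Gamma$ exceeds this constant and
$\Gamma D=\Gamma KP^{-b}$ is below the number $v$ of
Lemma~\ref{lem:cubes}(b). Then
\begin{equation*}
 |A_j+B_k(\Gamma D)|\le
 (2\pi eD)^{k/2}P^{bk/2}\nu_j^{-n/2}e^{-2\epsilon k}.
\end{equation*}
As $bk-n<1$, condition \eqref{eq:volume} holds for large $k$.

The scheme of Proposition~\ref{prop:scheme} can fail for
$\vect S\in A_j$ only if $\norm{\vect Z}^2\ge n\nu_j$. By
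\eqref{eq:mu}, \eqref{eq:classvol} and \eqref{eq:nu}, this implies
\begin{equation*}
 \frac{k\ell(\vect S)}{\mu}
 +\frac n2\ln\frac{\norm{\vect Z}^2}{n\mu}
 \ge k\bigl(h(p_\mu)-\Lambda-5\epsilon\bigr).
\end{equation*}
Since $\ln x\le x-1$, it implies in turn that
\begin{equation*}
 k\ell(\vect S)+\frac{\norm{\vect Z}^2}{2}
 \ge\mu k\bigl(h(p_\mu)-\Lambda-5\epsilon\bigr)+\frac{\mu n}2.
\end{equation*}
We apply the Chernoff bound with parameter $\theta$. Using
\eqref{eq:mgf}, the identity
$\E{e^{\theta\norm{\vect Z}^2/2}}=\mu^{n/2}$, and \eqref{eq:KL}, we
obtain
\begin{multline}\label{eq:chernoff}
 \sum_j\Pr\bigl[\vect S\in A_j,\ \norm{\vect Z}^2\ge n\nu_j\bigr]\\
 \le\exp\bigl(-k\,\KL-nF(\mu)+5\mu\epsilon k\bigr).
\end{multline}
Hence $E_-(D,P)\ge\Esp(K)-5\mu\epsilon$ for all large $P$.
\end{IEEEproof}

When $b=1$, one scheme serves any finite set of values of $K$ at once.
Choose $q$ and $J$ to suit all of them, and design the scheme for the
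largest value $K_1$. By the first inequality in \eqref{eq:guarantee},
the level $K/P$ is met whenever $\norm{\vect Z}^2<n\nu_jK/K_1$. The
number $\nu_jK/K_1$ is exactly the solution of \eqref{eq:nu} for $K$,
so \eqref{eq:chernoff} applies at each level.

\begin{IEEEproof}[Proof of the direct part of Theorem~\ref{thm:gauss}]
Let $b\le1$ and $m=(DP^b)^{1/(1+b)}$. As $P\to\infty$ we have
$m\to\infty$ and $m/P\to0$. Fix $J\ge2$, and put $\epsilon=1/J$ and
$v_j=j\epsilon(1+b)m$. For $1\le j<J$ let
\begin{align*}
 A_j&=\{\vect s:kv_{j-1}\le\norm{\vect s}^2<kv_j\},\\
 \nu_j&=e^{-4\epsilon/b}\bigl((1+b)m-v_j\bigr)/b.
\end{align*}
The weighted inequality of arithmetic and geometric means gives
\begin{equation*}
 v_j\nu_j^b\le e^{-4\epsilon}m^{1+b}=e^{-4\epsilon}DP^b.
\end{equation*}
For large $P$ we have $\nu_j\le P/\Gamma$ and
$A_j+B_k(\Gamma D)\subset B_k(e^\epsilon v_j)$. The volume of this
ball is at most $(2\pi eD)^{k/2}(P/\nu_j)^{bk/2}e^{-3\epsilon k/2}$,
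so \eqref{eq:volume} holds for large $k$.

A failure requires either $\norm{\vect S}^2\ge kv_{J-1}$, or
$\vect S\in A_j$ and $\norm{\vect Z}^2\ge n\nu_j$ for some $j$. In
both cases
\begin{equation*}
 \norm{\vect S}^2+\norm{\vect Z}^2
 \ge k(1-\epsilon)e^{-4\epsilon/b}(1+b)m-\max_j\nu_j.
\end{equation*}
The left side is chi-squared with at most $2k$ degrees of freedom. The
Chernoff bound with parameter $(1-\epsilon)/2$ yields
\begin{equation*}
 E_-(D,P)\ge(1-\epsilon)^2e^{-4\epsilon/b}E^*(P)-\ln(1/\epsilon).
\end{equation*}
Divide by $E^*(P)$, let $P\to\infty$, and then let $J\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the direct part of Theorem~\ref{thm:adv}]
Fix $K>Q$, and take the scheme built for Theorem~\ref{thm:main} with
$5\mu\epsilon<\Esp(K)$. It succeeds against every $\vect z$ with
$\norm{\vect z}^2\le n$, provided that $\vect S$ lies in a class with
$\nu_j>1$. The probability that $\vect S$ lies in no class tends to
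zero. So does the probability that it lies in a class with
$\nu_j\le1$, by \eqref{eq:chernoff} and because
$\Pr[\norm{\vect Z}^2\ge n]\to1/2$. Thus $\Dadv(P)\le KP^{-b}$ for all
large $P$.
\end{IEEEproof}

\section{The Converse}

All our converse bounds follow from one statement about a source that
is uniform on a set. Its first part is the usual volume argument. Its
second part starts from Blichfeldt's observation that among many
points in a ball some two must be close~\cite{blichfeldt29}. Related
bounds for maps between Hamming spaces are given
in~\cite{polyanskiy17}. For channel codes it is already known that at
high SNR the sphere-packing exponent is not attained just below the
critical rate~\cite{burnashev07},~\cite{benhaim08}. We give a direct
argument that also covers schemes that are not digital.

We treat two cases together, using a parameter $\kappa$. For digital
schemes we put $\kappa=1$ and call $\vect s$ and $\tilde{\vect s}$
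\emph{compatible} if $\psi(\vect s)=\psi(\tilde{\vect s})$ and both
lie in $\psi(\vect s)+B_k(D)$. For general schemes we put $\kappa=2$
and call them compatible if
$\norm{\vect s-\tilde{\vect s}}^2\le4kD$. Sequences that are not
compatible are said to \emph{conflict}. If two sequences conflict,
then at every output $\vect y$ the scheme fails for at least one of
them.

\begin{proposition}\label{prop:converse}
Fix $b,D,P,\nu,\epsilon>0$. For each $k$ let $A\subset\Reals^k$ be a
Borel set of finite volume, and let $\pi(A)$ be the failure
probability of a given scheme when the source is uniform on $A$.
Consider the condition
\begin{equation}\label{eq:big}
 |A|\ge(2\pi e\kappa D)^{k/2}\bigl(1+\sqrt{P/\nu}\bigr)^n
 e^{\epsilon k}.
\end{equation}
The following statements hold for large $k$, uniformly over the
schemes.

(a) If \eqref{eq:big} holds with $\kappa$ replaced by $1$, then every
scheme fails at $(\vect s,f(\vect s)+\vect z)$ for some $\vect s\in A$
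and $\vect z\in B_n(\nu)$, and $\pi(A)\ge e^{-nF(\nu)-o(k)}$.

(b) If \eqref{eq:big} holds, then for each fixed $\delta>0$ the set
$A$ contains two conflicting points whose codewords are at squared
distance at most $2n\nu(1+\delta)$. If in addition $\nu\ge2$, then
$\pi(A)\ge e^{-nG(\nu)-o(k)}$.
\end{proposition}

\begin{IEEEproof}
Write $B=B_n(\nu)$, and let $w$ be the density of $\vect Z$. All the
balls $f(\vect s)+B$ lie in a centered ball $B^+$ of volume
$(1+\sqrt{P/\nu})^n|B|$.

(a) The pairs $(\vect s,\vect y)$ with $\vect s\in A$ and
$\vect y\in f(\vect s)+B$ have total volume $|A||B|$. Those at which
the scheme succeeds have volume at most
$|B_k(D)||B^+|\le e^{-\epsilon k}|A||B|$. Consequently
\begin{equation*}
 \pi(A)\ge(1-e^{-\epsilon k})\,|B|\,(2\pi)^{-n/2}e^{-n\nu/2},
\end{equation*}
and \eqref{eq:ball} completes the proof of (a).

(b) We may take $\delta<1$. We first find many outputs near which two
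codewords conflict, and then move these outputs to where the noise
density is larger.

\emph{Step 1: most pairs in a large set conflict.} Let $T$ be a Borel
set of finite volume with
\begin{equation}\label{eq:T}
 |T|\ge\tfrac12(2\pi e\kappa D)^{k/2}e^{\epsilon k}.
\end{equation}
We claim that two independent uniform points of $T$ are compatible
with probability $o(1)$, uniformly in $T$.

For digital schemes this probability is at most
$|B_k(D)|/|T|\le2e^{-\epsilon k}$. For general schemes we use the
Riesz rearrangement inequality \cite[Thm.~3.7]{liebloss}. It implies
that, among sets of a given volume, a ball maximizes the probability
that two independent uniform points are within a given distance. The
ball of volume $|T|$ is $B_k(v)$ with $v\ge2De^\epsilon$ for large
$k$. The squared distance between two independent uniform points of
$B_k(v)$, divided by $kv$, has a law that does not depend on $v$ and
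tends to $2$ in probability. Since $4D/v\le2e^{-\epsilon}$, the claim
follows.

\emph{Step 2: many outputs see a conflict.} Put
\begin{equation*}
 T_{\vect y}=\{\vect s\in A:\vect y-f(\vect s)\in B\},\qquad
 g(\vect y)=|T_{\vect y}|/|A|.
\end{equation*}
Then $0\le g\le1$, $\int g=|B|$, and $g$ vanishes outside $B^+$. Let
$g_0=|B|/(2|B^+|)$. The set where $g\le g_0$ contributes at most
$|B|/2$ to the integral. We cover $(g_0,1]$ by $O(n)$ intervals of the
form $(\gamma,2\gamma]$ with $g_0\le\gamma<1$. For one of them, the
set $\Omega=\{\gamma<g\le2\gamma\}$ satisfies
\begin{equation}\label{eq:Omega}
 \gamma|\Omega|\ge c_1|B|/n.
\end{equation}
Here and below $c_1,c_2$ are positive constants that do not depend on
$k$ or on the scheme. By \eqref{eq:big}, the set $T_{\vect y}$
satisfies \eqref{eq:T} for every $\vect y\in\Omega$.

Fix an integer $r\ge1+1/\delta$. Draw $M=\lceil4r/\gamma\rceil$
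independent uniform points $\vect s_1,\ldots,\vect s_M$ of $A$, and
let $\vect x_i=f(\vect s_i)$. Call a pair of distinct indices
$\{i,j\}$ \emph{close} if $\vect s_i$ and $\vect s_j$ conflict and
\begin{equation*}
 \norm{\vect x_i-\vect x_j}^2\le2n\nu(1+\delta).
\end{equation*}

Let $\vect y\in\Omega$. The number of sample points in $T_{\vect y}$
is binomial with mean at least $4r$. By Chebyshev's inequality it is
at least $r$ with probability at least $3/4$. Given this, the first
$r$ of these points are independent and uniform on $T_{\vect y}$. By
Step~1 they conflict pairwise with probability $1-o(1)$. Their
codewords lie in $\vect y+B$, so, summing over these $r$ points,
\begin{equation*}
 \sum_{i<j}\norm{\vect x_i-\vect x_j}^2
 \le r\sum_i\norm{\vect x_i-\vect y}^2\le r^2n\nu.
\end{equation*}
Some two of them are therefore at squared distance at most
$2n\nu r/(r-1)\le2n\nu(1+\delta)$. Thus, for large $k$, with
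probability at least $1/2$ the ball $\vect y+B$ contains both
codewords of a close pair. This proves the first assertion of (b).

Let $\Omega'$ be the random set of those $\vect y$ for which
$\vect y+B$ contains both codewords of a close pair, and
\begin{equation}\label{eq:far}
 \norm{\vect y-\vect x_i}^2\ge n\nu(1-\delta),\qquad i=1,\ldots,M.
\end{equation}
Condition \eqref{eq:far} removes a volume of at most
$M|B|(1-\delta)^{n/2}$. Since $M\le5r/\gamma$, \eqref{eq:Omega} gives,
for large $k$,
\begin{equation}\label{eq:Omegaprime}
 \E{|\Omega'|}\ge\frac{|\Omega|}2-M|B|(1-\delta)^{n/2}
 \ge\frac{c_2M|B|}{n}.
\end{equation}

\emph{Step 3: moving the outputs.} Let $\nu\ge2$, and fix a sample
with at least one close pair. For a close pair $e=\{i,j\}$ put
\begin{equation*}
 \vect m_e=\frac{\vect x_i+\vect x_j}2,\qquad
 a_e=\frac{\norm{\vect x_i-\vect x_j}^2}4\le\frac{n\nu(1+\delta)}2.
\end{equation*}
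The mean of the squared distances from $\vect y$ to $\vect x_i$ and
$\vect x_j$ is $\norm{\vect y-\vect m_e}^2+a_e$. Let $e(\vect y)$ be
the close pair that minimizes this mean, with ties broken in a fixed
order. With $\lambda=\sqrt{2/\nu}\le1$ define
\begin{equation*}
 \Theta(\vect y)=\lambda\vect y+(1-\lambda)\vect m_{e(\vect y)}.
\end{equation*}
Like the encoder of~\cite{blt06}, this is a linear combination of a
vector and its quantization.

Adding the inequalities that express the minimality of $e(\vect y)$
and of $e(\tilde{\vect y})$ gives
\begin{equation*}
 \langle\vect m_{e(\vect y)}-\vect m_{e(\tilde{\vect y})},\,
 \vect y-\tilde{\vect y}\rangle\ge0.
\end{equation*}
It follows that
$\langle\Theta(\vect y)-\Theta(\tilde{\vect y}),
\vect y-\tilde{\vect y}\rangle
\ge\lambda\norm{\vect y-\tilde{\vect y}}^2$, so $\Theta$ is injective.
On each of the finitely many Borel sets where $e(\cdot)$ is constant,
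$\Theta$ is a scaling by $\lambda$ followed by a translation. Hence
\begin{equation}\label{eq:jacobian}
 |\Theta(\Omega')|=\lambda^n|\Omega'|.
\end{equation}

Let $\vect y\in\Omega'$ and $e=e(\vect y)$, and let $\vect x$ be
either codeword of $e$. The minimized mean is at most $n\nu$. Together
with \eqref{eq:far}, this gives
\begin{align*}
 \norm{\vect y-\vect x}^2&\le n\nu(1+\delta),\\
 \norm{\vect y-\vect m_e}^2&\ge n\nu(1-\delta)-a_e.
\end{align*}
Therefore
\begin{align}
 \norm{\Theta(\vect y)-\vect x}^2
 &=\lambda\norm{\vect y-\vect x}^2+(1-\lambda)a_e\nonumber\\
 &\qquad-\lambda(1-\lambda)\norm{\vect y-\vect m_e}^2\nonumber\\
 &\le n\nu(\lambda^2+\delta)+(1-\lambda^2)a_e\nonumber\\
 &\le n\bigl(\nu/2+1+2\nu\delta\bigr).\label{eq:moved}
\end{align}

At the output $\Theta(\vect y)$ the scheme fails for at least one
member of the pair $e$. By \eqref{eq:jacobian} and \eqref{eq:moved},
the failure probability averaged over the sample thus satisfies
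\begin{multline*}
 \frac1M\int\sum_{i=1}^Mw(\vect y-\vect x_i)\,
 \mathbf1\{\text{failure at }(\vect s_i,\vect y)\}\,d\vect y\\
 \ge\frac{\lambda^n|\Omega'|}{M}\,(2\pi e)^{-n/2}
 e^{-n(\nu/4+\nu\delta)}.
\end{multline*}
This also holds for samples with no close pair, since $\Omega'$ is
then empty. The expectation of the left side is $\pi(A)$. Using
\eqref{eq:Omegaprime}, \eqref{eq:ball} and $\lambda^2\nu=2$, we obtain
\begin{equation*}
 \pi(A)\ge\frac{c_2}{3n^{3/2}}\,e^{-n(G(\nu)+\nu\delta)}.
\end{equation*}
Since $\delta$ is arbitrary, (b) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse parts of
Theorem~\ref{thm:main}]
Let $A$ be the set of $\vect s$ for which
$-k^{-1}\sum_i\ln p_\mu(s_i)$ is within $\epsilon$ of $h(p_\mu)$. Its
volume is finite, and by the law of large numbers it is at least
$\frac12e^{k(h(p_\mu)-\epsilon)}$ for large $k$. On $A$ the density of
$\vect S$ is at least
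$\exp\bigl(-k\mu[h(p_\mu)+\epsilon-\Lambda(1/\mu)]\bigr)$. By
\eqref{eq:KL}, the failure probability of any scheme is thus at least
\begin{equation*}
 \tfrac12\exp\bigl(-k[\KL+(\mu+1)\epsilon]\bigr)\,\pi(A).
\end{equation*}

Fix $\nu>\kappa^{1/b}\mu$. By \eqref{eq:mu}, as $P\to\infty$,
\begin{multline*}
 \tfrac12\ln(2\pi e\kappa D)+b\ln\bigl(1+\sqrt{P/\nu}\bigr)\\
 \longrightarrow h(p_\mu)+\tfrac12\ln\frac{\kappa\mu^b}{\nu^b}
 <h(p_\mu).
\end{multline*}
So \eqref{eq:big} holds if we take $\epsilon$ small, then $P$ large,
and then $k$ large. We apply Proposition~\ref{prop:converse}, and
finally let $\epsilon\downarrow0$ and $\nu\downarrow\kappa^{1/b}\mu$.

Part (a) of the proposition, with $1$ in place of $\kappa$, gives
$\varlimsup_PE_+(D,P)\le\Esp(K)$. This completes
Theorem~\ref{thm:main}(a). Part (b) with $\kappa=1$ gives
Theorem~\ref{thm:main}(b), since $G(\mu)<F(\mu)$ for $\mu>2$. Part (b)
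with $\kappa=2$ gives the bound in Theorem~\ref{thm:main}(c). That
bound is eventually below $\Esp(K)$ because, for $b>1$,
\begin{equation*}
 \lim_{\mu\to\infty}\frac{G(2^{1/b}\mu)}{F(\mu)}=2^{1/b-1}<1.
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse parts of
Theorem~\ref{thm:gauss}]
Again let $m=(DP^b)^{1/(1+b)}$. Fix $x,y>0$ with $xy^b>\kappa$, and
take $A=B_k(xm)$ and $\nu=ym$. As $P\to\infty$,
\begin{equation*}
 \frac{\kappa D}{m}\bigl(1+\sqrt{P/\nu}\bigr)^{2b}
 \longrightarrow\frac{\kappa}{y^b}<x.
\end{equation*}
Hence for each large $P$ we have $\nu\ge2$, and \eqref{eq:big} holds
for some $\epsilon>0$ and all large $k$. The volume of $A$ times the
least density of $\vect S$ on $A$ is $e^{-kF(xm)-o(k)}$.

Proposition~\ref{prop:converse}(a) now gives
$E_+\le F(xm)+bF(ym)$ for large $P$ whenever $xy^b>1$. Dividing by $m$
and letting $P\to\infty$ gives the bound $(x+by)/2$, which tends to
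$(1+b)/2$ as $x,y\downarrow1$.

In the same way, Proposition~\ref{prop:converse}(b) gives the bound
$x/2+by/4$ whenever $xy^b>\kappa$. We take $y=2x$ and let
$x\downarrow(\kappa2^{-b})^{1/(1+b)}$. The cases $\kappa=1$ and
$\kappa=2$ are the last two claims of the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse parts of
Theorem~\ref{thm:adv}]
Let $D$ be achievable against arbitrary noise. Let $A$ consist of
those sequences in the corresponding Borel set for which
$-k^{-1}\sum_i\ln p(s_i)$ is within $\epsilon$ of $h(p)$. Then $|A|$
is finite, and $|A|\ge\frac12(2\pi eQ)^{k/2}e^{-\epsilon k}$ for large
$k$. By Proposition~\ref{prop:converse}(a) with $\nu=1$, and since
$\epsilon$ is arbitrary,
\begin{equation*}
 Q\le D\bigl(1+\sqrt P\bigr)^{2b}.
\end{equation*}

Next, two conflicting points of $A$ cannot have codewords within
distance $2\sqrt n$ of each other, because the noise could move either
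codeword to their midpoint. We apply
Proposition~\ref{prop:converse}(b) with $\nu<2$ and
$\nu(1+\delta)\le2$, and let $\nu\uparrow2$. This gives
\begin{equation*}
 Q\le\kappa D\bigl(1+\sqrt{P/2}\bigr)^{2b}.
\end{equation*}
Letting $P\to\infty$ in these two inequalities completes the proof.
\end{IEEEproof}

\section{Conclusion}

For memoryless sources with a density, finite differential entropy and
finite moments, and with at most one channel use per source symbol,
superimposing coded and uncoded transmission meets the volume bound in
the high-SNR limit. This gives the limiting excess-distortion exponent
over the Gaussian channel at all rates, and the limiting distortion
under arbitrary noise of bounded power. The coded part fits the source
into the power constraint, and the uncoded part avoids the loss
incurred in packing noise balls. Digital schemes cannot avoid that
loss below the critical rate or against arbitrary noise.

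Our optimality results are limits, and they do not give the exponent
or the distortion at a finite SNR. With bandwidth expansion we have
shown that some loss is unavoidable, for large $K$ and against
arbitrary noise, but we have not determined its size.

\end{document}
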